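\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\title{A Sum-of-Squares Criterion for the\\ Computational Benefit of Multimodal Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A second modality can turn an intractable learning problem into an easy one. Lu \cite{lu} showed this for one family of problems, in which the target is written into the map between the modalities. He asked for a general sufficient condition, and for a natural separation achieved by empirical risk minimization (ERM). We answer both questions. Suppose a constant-degree sum-of-squares proof, which may refer to the second modality, shows that no input can carry both labels. We prove that a classifier on the first modality alone can then be learned in polynomial time, under every distribution. The learner knows neither the proof nor its axioms, only bounds on its degree and on the bit length of its coefficients. For intersections of any number of half-spaces, with modalities connected by an unknown invertible rectifier layer, a single convex ERM suffices. These classes contain problems with a bijection between the modalities that are hard for unimodal learning: NP-hard for proper learners with two half-spaces, and cryptographically hard for all learners with any growing number.
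\end{abstract}

\section{Introduction}
People often learn a rule faster when each example comes with a second description. A map shows whether two towns are connected, and a traveler's story supplies the route. The story does not explain how to find routes, and it may be told in unfamiliar terms. It is only evidence for the answer. Can evidence of this kind save a machine learner computation, when it will be absent at test time?

Lu \cite{lu} gave the first computational separation between multimodal and unimodal learning. In his problem the label is an intersection of two half-spaces, and the modalities satisfy $y=Qx$, where one column of $Q$ lists the two normal vectors. Proper learning from one modality is NP-hard. With both modalities and a non-degenerate distribution, the learner solves for $Q$ and reads off the normals. Lu points out that this learner is tied to the encoding, and leaves two questions. Is there a separation on a natural problem, by an algorithm such as ERM? Is there a general sufficient condition for the benefit?

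We answer both, and so extend the separation from one encoding to a class of problems defined by a proof system.

\begin{enumerate}
\item One algorithm learns every problem in which a constant-degree sum-of-squares proof shows that $x$ determines the label (Theorem \ref{main}). The axioms of the proof are arbitrary unknown polynomial inequalities satisfied by the data. No non-degeneracy is needed.
\item Intersections of any number of half-spaces are learned by one semidefinite program, provided that the connection between the modalities departs from an affine map along independent directions attached to the violated half-spaces (Theorem \ref{erm}). Invertible leaky-ReLU layers are examples.
\end{enumerate}

In neither result must $y$ describe the target or record a computation of the label. It may be a certificate for the label, chosen by an adversary and written in unknown coordinates. Our contribution is on the algorithmic side. The hardness half of the separation follows from \cite{ks,dv} by a short reduction, which also covers learners that see both modalities without the pairing.

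\subsection{Related Works}
\textbf{Theoretical Multimodal Learning}: the statistical benefit of multimodality is studied in \cite{lustat}, and the computational benefit in \cite{lu}. Training on two modalities and testing on one is also called learning with privileged information \cite{vv}. Karchmer \cite{karchmer} constructs an average-case separation from low-noise LPN, again with a learner tailored to the construction. He also shows that separations in his model imply key agreement. That model draws the connection and the labeling rule independently, whereas here, as in \cite{lu}, they share hidden parameters.

\textbf{Learning with Richer Supervision}: without extra information, the best distribution-free algorithms we know for two half-spaces take subexponential time \cite{aps,two}. Networks are easy to learn when every activation is given in known coordinates \cite{mjv}. Boix-Adser\`a \cite{boix} learns decision trees whose intermediate computations are linear in a given representation. Two-layer ReLU networks with vector outputs are learned in \cite{bjw,whlc}, under assumptions on the distribution, the width or the weights.

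\textbf{Sums of Squares}: splitting a refutation into two halves to obtain a separator is the idea of interpolation; see \cite{dxz,hakoniemi} for sums of squares. There the axioms are given. Juba \cite{juba} answers sum-of-squares queries using constraints learned implicitly from partial examples. We also borrow the moment relaxation of polynomial games \cite{parrilo} and the use of the ellipsoid method as an online learner \cite{mt}.

\section{Setting}
We describe the learning model, the hardness results we use, and two tools from convex optimization.

\subsection{Multimodal Learning Setup}
A problem is a distribution $D$ over triples $(x,y,z)$, with $x,y\in\mathbb{Q}^n$ and $z\in\{\pm\}$. Each coordinate is a ratio of integers of absolute value at most $2^\beta$. The learner knows $n$ and $\beta$. We call $(x,y)$ a \emph{positive pair} or a \emph{negative pair} if it occurs in the support of $D$ with that label.

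A \emph{multimodal learner} receives independent triples. With probability $1-\delta$ it must output a classifier $f$ \emph{of $x$ alone} with risk $\Pr_D[f(x)\ne z]\le\epsilon$. It is efficient if training and evaluation take time $\poly(n,\beta,1/\epsilon,1/\delta)$.

An \emph{unpaired learner} receives samples of $(x,z)$ and independent samples of $(y,z)$. It may output a classifier for either modality. Both unimodal learners are special cases.

\subsection{Intersection of Half-spaces}
In $\mathbf{IntHS}(k)$, a point is positive exactly when it lies in $H_1\cap\dots\cap H_k$, where $H_i=\{x:s_i(x)\le0\}$ and each $s_i$ is an unknown affine function. A proper learner outputs an intersection of $k$ half-spaces.

\begin{theorem}[\cite{ks}]\label{ks}
Fix an integer $\ell$ and $\gamma>0$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm, given points labeled by an intersection of two half-spaces, finds a function of $\ell$ half-spaces that is correct on a $\frac12+\gamma$ fraction of them.
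\end{theorem}

The \emph{local PRG assumption} of \cite{dv} says that for every $c>1$ there is a predicate of constant arity with the following property. Apply it to $n^c$ public random tuples of positions of a secret random $n$-bit string. Then no randomized polynomial-time test distinguishes the outputs from uniform bits with advantage above $1/3$.

\begin{theorem}[\cite{dv}]\label{dv}
Under the local PRG assumption, for every $k(n)\to\infty$, no efficient algorithm learns $\mathbf{IntHS}(k(n))$ over $\{0,1\}^n$, even improperly.
\end{theorem}

\subsection{Convex Optimization}
Norms of vectors, matrices and polynomials are Euclidean norms of their coefficients.

\begin{fact}[Ellipsoid method, {\cite[Chapter 3]{gls}}]\label{ell}
Let $\theta^*\in\R^N$ be unknown, with $\|\theta^*\|\le\Lambda$, and let $0<r<1<\Lambda$. A \emph{cut} at a guess $\theta$ is a rational $g\ne0$ such that $\langle g,\theta'-\theta\rangle\ge0$ whenever $\|\theta'-\theta^*\|\le r$. There is a deterministic polynomial-time rule for updating the guess after each cut, under which the number of cuts and the bit length of the guesses are at most $\poly(N,\log(\Lambda/r))$.
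\end{fact}

\begin{fact}[{\cite[Theorem 4.3.13]{gls}}]\label{opt}
Let $K\subset\R^N$ be compact and convex, with a polynomial-time membership test. Suppose $K$ contains the ball of radius $r$ around a given integer point and lies in the ball of radius $R$ around the origin. Let $f:\R^N\to\R$ be convex, $L$-Lipschitz, and computable to any precision in polynomial time. Then a point of $K$ at which $f\le\min_K f+\eta$ can be found in deterministic polynomial time. It can be taken to have $\poly(N,\log(RL/r\eta))$ bits.
\end{fact}

The cited theorem returns a point very close to $K$. Moving it slightly toward the center and rounding gives the form above.

\section{A General Computational Separation}
We seek a property of the data that permits efficient learning even when the target cannot be recovered. Call a polynomial \emph{SOS} if it is a sum of squares of real polynomials. The argument has three steps.

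\textbf{Step 1: prove that the two labels exclude each other.} Let $p_i(x,y)$ be polynomials that are nonnegative on all positive pairs, and let $q_j(x,y')$ be nonnegative on all negative pairs. We call them \emph{axioms}. A \emph{sum-of-squares proof} for $D$ is an identity
\begin{equation}\label{proof}
-1=\sigma_0+\sum_i p_i(x,y)\,\sigma_i+\sum_j q_j(x,y')\,\tau_j,
\end{equation}
where the $\sigma_i$ and $\tau_j$ are SOS in $(x,y,y')$. It shows that no $x$ belongs to both a positive and a negative pair. Its \emph{degree} is the largest degree of a summand, and its \emph{size} is the sum of the norms of the summands.

The axioms are unknown. Learning them is not an evident option, since they may define an arbitrary intersection of half-spaces.

\textbf{Step 2: keep only one polynomial from the proof.}

\begin{definition}[Referee]\label{ref}
A polynomial $\Theta(x,y,y')$ is a \emph{referee} for $D$ if
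\begin{enumerate}
\item for every positive pair $(x,y)$, the polynomial $y'\mapsto\Theta(x,y,y')-1$ is SOS;
\item for every negative pair $(x,y')$, the polynomial $y\mapsto-\Theta(x,y,y')-1$ is SOS.
\end{enumerate}
Its \emph{size} is its norm.
\end{definition}

A proof \eqref{proof} of size $\Lambda$ gives a referee of no larger degree and of size at most $2\Lambda+1$, namely
\[
\Theta=1+2\sigma_0+2\sum_i p_i\sigma_i=-1-2\sum_j q_j\tau_j .
\]
The first expression verifies condition 1 and the second verifies condition 2. Both conditions are convex in $\Theta$, whereas \eqref{proof} multiplies unknown axioms by unknown squares.

\textbf{Step 3: replace the missing modality by a game.} At test time only $x$ is available. One player proposes $y$ and tries to make $\Theta$ large, and another proposes $y'$ and tries to make it small. We solve a semidefinite relaxation of this game and predict the sign of its value. During training, the second modality supplies a winning move for the correct side. Each wrong prediction therefore gives a \emph{linear} inequality that separates our current polynomial from a true referee.

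The hard instances are as follows. In the family $\mathcal F_k$ we have $n=2n_0$ and $k\le n_0$, and $x=(u,a)\in\mathbb{Z}^{n_0}\times\mathbb{Z}^{n_0}$ has an arbitrary distribution. The functions $s_i$ depend only on $u$ and have integer coefficients of absolute value at most $2^\beta$. The label is given by $H_1\cap\dots\cap H_k$, and
\begin{equation}\label{hard}
y=x+\sum_{i=1}^k\max(s_i(u),0)\,e_{n_0+i},
\end{equation}
where the $e_j$ are the standard basis vectors. This map leaves $u$ unchanged. Hence it is a bijection of $\R^n$, and both $(x,z)$ and $(y,z)$ are instances of $\mathbf{IntHS}(k)$.

\begin{theorem}[General computational separation]\label{main}
Fix $d\ge2$.
\begin{enumerate}
\item[(a)] There is a multimodal algorithm that, given $\Lambda\ge2$, learns every problem with a referee or a sum-of-squares proof of degree at most $2d$ and size at most $\Lambda$. It runs in time $\poly(n,\beta,\log\Lambda,1/\epsilon,\log(1/\delta))$.
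\item[(b)] Every problem in $\mathcal F_k$ has a proof of degree at most $3$ and size $2^{\poly(n,\beta)}$. Moreover, $\mathcal F_2$ has an efficient proper multimodal learner.
\item[(c)] Fix $\ell$ and $\gamma>0$. Unless $\mathrm{NP}=\mathrm{RP}$, no efficient unpaired learner reaches risk $\frac12-\gamma$ on $\mathcal F_2$ with a function of $\ell$ half-spaces.
\item[(d)] Let $k(n)\to\infty$ with $k(n)\le n/2$. Under the local PRG assumption, $\mathcal F_{k(n)}$ has no efficient unpaired learner, whatever its hypotheses.
\end{enumerate}
\end{theorem}

Parts (b) and (c) recover the main theorem of \cite{lu}, now for all distributions and against unpaired learners. Part (a) is the general sufficient condition. Sections \ref{secerm} and \ref{secext} give further problems that meet it.

\section{Proof of Theorem \ref{main}}
We first set up the game. Let $B\in[1,2^\beta]$ bound the absolute values of the coordinates of the data. Identify a linear functional $P$ on $n$-variate polynomials of degree at most $2d$ with its vector of values on monomials. Write $P_y$ for evaluation at $y$, and $P_{\mathcal N}$ for expectation under the standard Gaussian. Put
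\[
R=\left\lceil (n+1)^dB^{2d}+\|P_{\mathcal N}\|\right\rceil+1,
\]
\[
K=\{P:\ P(1)=1,\ \ P(f^2)\ge0\text{ whenever }\deg f\le d,\ \ \|P\|\le R\}.
\]
The set $K$ is compact and convex, and contains $P_y$ for every $y$ in the data. Every $P\in K$ is nonnegative on SOS polynomials of degree at most $2d$, since these are sums of squares of polynomials of degree at most $d$.

Let $\Theta(x,y,y')$ have degree at most $2d$, and fix $x$. Applying $P$ to the variables $y$ and $Q$ to the variables $y'$ gives the payoff
\[
F_{\Theta,x}(P,Q)=\langle\Theta,\phi(x,P,Q)\rangle .
\]
Here the entry of $\phi$ at the monomial $x^\alpha y^\mu y'^\nu$ is $x^\alpha P(y^\mu)Q(y'^\nu)$. The payoff is linear in each of $\Theta$, $P$ and $Q$, and
\begin{equation}\label{norm}
\|\phi(x,P,Q)\|\le R\,\|P\|\,\|Q\|.
\end{equation}

\begin{lemma}\label{game}
Given rational $\Theta$ and $x$, one can compute $\bar P,\bar Q\in K$ in deterministic polynomial time such that, with $F=F_{\Theta,x}$,
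\[
F(P,\bar Q)-\tfrac12\le F(\bar P,\bar Q)\le F(\bar P,Q)+\tfrac12\qquad\text{for all }P,Q\in K.
\]
\end{lemma}

\begin{proof}
We work in the hyperplane $P(1)=1$. Membership in $K$ is a norm test together with a semidefiniteness test on the moment matrix $(P(y^{\mu+\nu}))_{|\mu|,|\nu|\le d}$. The moment matrix of $P_{\mathcal N}$ is positive definite, with integer entries bounded in terms of $d$. Its determinant is at least $1$, so its least eigenvalue is at least $2^{-\poly(n)}$. Thus $K$ contains a ball of radius $2^{-\poly(n)}$ around $P_{\mathcal N}$, and Fact \ref{opt} applies to $K$.

The function $Q\mapsto\max_{P\in K}F(P,Q)$ is convex, and it is $\|\Theta\|R^2$-Lipschitz by \eqref{norm}. One use of Fact \ref{opt} evaluates it to any precision. A second use finds $\bar Q\in K$ that minimizes it up to $1/4$. In the same way we find $\bar P\in K$ that maximizes $\min_{Q\in K}F(P,Q)$ up to $1/4$.

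By the minimax theorem the two optima have a common value $\omega$. Hence $F(P,\bar Q)\le\omega+1/4$ and $F(\bar P,Q)\ge\omega-1/4$ for all $P,Q\in K$. In particular $|F(\bar P,\bar Q)-\omega|\le1/4$, and the claim follows.
\end{proof}

\begin{algorithm}
\caption{Learning a referee}\label{alg}
\begin{algorithmic}[1]
\STATE Start the ellipsoid method on polynomials $\Theta$ of degree at most $2d$, with $r=1/(2R^3)$.
\FOR{each example $(x,y,z)$}
\STATE Compute $\bar P,\bar Q$ from $\Theta$ and $x$ by Lemma \ref{game}.
\STATE Predict $+$ if $F_{\Theta,x}(\bar P,\bar Q)\ge0$, and $-$ otherwise.
\IF{the prediction differs from $z$}
\STATE Set $g=\phi(x,P_y,\bar Q)$ if $z=+$, and $g=-\phi(x,\bar P,P_y)$ if $z=-$.
\STATE Update $\Theta$ with the cut $g$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{cut}
Let $\Theta^*$ be a referee of degree at most $2d$. At every mistake of Algorithm \ref{alg}, $\langle\Theta^*-\Theta,g\rangle\ge1/2$.
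\end{lemma}

\begin{proof}
Suppose $z=+$. The prediction was wrong, so $F_{\Theta,x}(\bar P,\bar Q)<0$. Lemma \ref{game} with $P=P_y$ gives $\langle\Theta,g\rangle\le1/2$. On the other hand $\Theta^*(x,y,\cdot)-1$ is SOS, so
\[
\langle\Theta^*,g\rangle=\bar Q\big(\Theta^*(x,y,\cdot)\big)\ge1 .
\]
Suppose $z=-$. Then $F_{\Theta,x}(\bar P,\bar Q)\ge0$, and Lemma \ref{game} with $Q=P_y$ gives $\langle\Theta,g\rangle=-F_{\Theta,x}(\bar P,P_y)\le1/2$. Since $-\Theta^*(x,\cdot,y)-1$ is SOS, we have $\langle\Theta^*,g\rangle=\bar P(-\Theta^*(x,\cdot,y))\ge1$.
\end{proof}

\begin{proof}[Proof of part (a)]
By Step 2, after replacing $\Lambda$ with $2\Lambda+1$, there is a referee $\Theta^*$ of size at most $\Lambda$. By \eqref{norm}, $\|g\|\le R^3$. Lemma \ref{cut} then shows that $g\ne0$ and that $\langle g,\Theta'-\Theta\rangle\ge0$ whenever $\|\Theta'-\Theta^*\|\le r$. So $g$ is a cut. The polynomial $\Theta$ has at most $(3n+1)^{2d}$ coefficients. By Fact \ref{ell}, the algorithm makes at most $M=\poly(n,\beta,\log\Lambda)$ mistakes, and each round takes polynomial time.

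For fixed $\Theta$, lines 3 and 4 define a deterministic classifier of $x$ alone. Following \cite{angluin}, run the algorithm on fresh samples and output the first classifier that is correct $\lceil\epsilon^{-1}\ln((M+1)/\delta)\rceil$ times in a row. At most $M+1$ classifiers are tried. One with risk above $\epsilon$ passes with probability at most $\delta/(M+1)$, and a union bound finishes the proof.
\end{proof}

\begin{proof}[Proof of part (b)]
Put $t_i(x,y)=y_{n_0+i}-x_{n_0+i}$, which equals $\max(s_i,0)$ on the data. Positive pairs satisfy $-s_i\ge0$. Negative pairs satisfy $\sum_i s_it_i^2-1\ge0$, because the values $s_i$ are integers and one of them is positive. The required proof is
\[
-1=\sum_i\big(-s_i(x)\big)\,t_i(x,y')^2+\Big(\sum_i s_i(x)\,t_i(x,y')^2-1\Big).
\]
For proper learning, observe that $x\in H_i$ exactly when $t_i(x,y)=0$. Each of the two half-spaces can therefore be learned to risk $\epsilon/2$ by linear programming \cite{behw}, and we output their intersection.
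\end{proof}

The two hardness statements come from one reduction.

\begin{lemma}\label{red}
Suppose an efficient unpaired learner reaches risk $\epsilon$ on $\mathcal F_k$. Then for every $\tau\in(0,1-\epsilon)$, $\mathbf{IntHS}(k)$ on integer points in dimension $n_0$ can be learned to risk $\epsilon+\tau$, in time that is also polynomial in $1/\tau$. If the first learner outputs functions of $\ell$ half-spaces, so does the second.
\end{lemma}

\begin{proof}
Let the points $u$ have coordinates of absolute value at most $2^{\beta_0}$. By Cramer's rule, the restriction of any half-space to these points has a representation with integer coefficients of $\poly(n_0,\beta_0)$ bits. So we may assume that the $s_i$ are integral and that $|s_i(u)|\le G$, for a known power of two $G=2^{\poly(n_0,\beta_0)}$.

Let $L$ be an integer at least a large constant times $n_0+\beta_0+1/\epsilon+1/\tau+1/\delta$, and of that order. Draw $a$ uniformly from $\{1,\dots,2^LG\}^{n_0}$, independently of $u$. Set $x=(u,a)$ and define $y$ by \eqref{hard}. This is a problem in $\mathcal F_k$ with $\beta=\poly(L)$. Given $u$, the vector $y$ is obtained by shifting $k$ coordinates of $a$ by integers in $[0,G]$. Hence the laws of $(x,z)$ and $(y,z)$ are within total variation distance $k2^{-L}$.

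Run the learner, and answer each request for either modality with $((u,a),z)$, using a fresh example $(u,z)$ and a fresh $a$. There are $\poly(L)$ requests, so the law of the output changes by at most $\poly(L)2^{-L}\le\delta$. With probability $1-2\delta$ the output $f$ has risk at most $\epsilon+k2^{-L}\le\epsilon+\tau/4$ on $((u,a),z)$, whichever modality it was meant for.

By Markov's inequality, a random $a$ makes the risk of $f(\cdot,a)$ at most $\epsilon+\tau/2$ with probability at least $\tau/4$. Draw $O(\tau^{-1}\log(1/\delta))$ values of $a$, estimate their risks to within $\tau/4$ on fresh examples, and keep the best. Its risk is at most $\epsilon+\tau$ with probability $1-O(\delta)$. Fixing $a$ in a function of $\ell$ half-spaces leaves a function of $\ell$ half-spaces.
\end{proof}

\begin{proof}[Proof of parts (c) and (d)]
For (c), scale the points of an instance of Theorem \ref{ks} to integers. Applying Lemma \ref{red} to the uniform distribution on them, with $\tau=\gamma/2$, contradicts that theorem. For (d), Lemma \ref{red} would give an efficient learner for $\mathbf{IntHS}(k(2n_0))$ over $\{0,1\}^{n_0}$, contradicting Theorem \ref{dv}.
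\end{proof}

\section{Separation by Empirical Risk Minimization}\label{secerm}
The family $\mathcal F_k$ was kept small to strengthen the lower bounds. We now place it inside a natural problem, in which the learner is not told which half-spaces are violated, and show that ERM solves that problem.

\begin{definition}[Rectified connection]
In $\mathbf{RecHS}$ the label is given by $H_1\cap\dots\cap H_k$, and every data point satisfies
\[
y=Ax+b+Vh .
\]
The matrix $A$, the vector $b$ and the matrix $V$ are fixed and unknown. The columns of $V$ are linearly independent, and there are at least $k$ of them. The hidden vector $h$ may vary arbitrarily from one data point to another, subject to two rules:
\begin{enumerate}
\item for $i\le k$, if $x\in H_i$ then $h_i=0$;
\item if $z=-$, then $h_i\ne0$ for at least one $i\le k$.
\end{enumerate}
\end{definition}

For example, let $y=U\psi(Wx-c)$ with $U$ and $W$ invertible. Here $\psi$ acts coordinatewise as any bijection of $\R$ with $\psi(t)=\alpha t$ exactly when $t\le0$, such as a leaky ReLU. Let the label be the intersection of any subset of the $n$ half-spaces $(Wx-c)_i\le0$. This is an instance with $V=U$ and $h=\psi(Wx-c)-\alpha(Wx-c)$, and its connection is a bijection.

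The definition allows much less regular data. An adversary may choose which violated half-spaces appear in $h$, and with what magnitudes. The signs of $h$ may also be random, in which case $\E[y\mid x]=Ax+b$ says nothing about the half-spaces.

Put $N=2n+1$ and $v=(1,x,y)\in\R^N$. Our hypotheses are open spectrahedra. For symmetric $N\times N$ matrices $M_0,\dots,M_n$, we predict $+$ exactly when
\[
M(x):=M_0+x^{(1)}M_1+\dots+x^{(n)}M_n\succ0,
\]
where $x^{(i)}$ is the $i$th coordinate of $x$. Given $m$ examples, the learner solves
\begin{equation}\label{sdp}
M(x_j)\succ0\ \text{ if }z_j=+,\qquad\qquad v_j^\top M(x_j)\,v_j<0\ \text{ if }z_j=- .
\end{equation}
Every solution has empirical risk zero. With one modality, the requirement that $M(x_j)$ not be positive definite is non-convex. The second modality makes it convex by naming a direction in which definiteness should fail.

\begin{theorem}[Separation by ERM]\label{erm}
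For every instance of $\mathbf{RecHS}$, program \eqref{sdp} is feasible and can be solved in time $\poly(n,\beta,m)$. With
\[
m=O\left(\frac{n^3\log(2n)\log(2/\epsilon)+\log(1/\delta)}{\epsilon}\right)
\]
examples, with probability $1-\delta$ every solution has risk at most $\epsilon$. The lower bounds of Theorem \ref{main}(c) and (d) hold for $\mathbf{RecHS}$, even with a bijective connection.
\end{theorem}

\begin{proof}
\emph{Feasibility.} If $V^+$ is a left inverse of $V$, then $h=V^+(y-Ax-b)$. So each $h_i$ is a fixed linear function of $v$.

For each negative example $l$, choose $i\le k$ with $h_i\ne0$ on that example, and put $J_l=\{j:x_j\in H_i\}$. This set contains all positive examples and, by rule 1, does not contain $l$. By scaling $s_i$ and $h_i$ we obtain an affine function $s^l$ and a vector $a_l$ with
\[
s^l(x_j)\le0\ \text{ and }\ a_l^\top v_j=0\quad(j\in J_l),\qquad s^l(x_j)\ge1\quad(j\notin J_l),\qquad a_l^\top v_l=1 .
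\]
This is a feasible linear system in $O(n)$ unknowns. By Cramer's rule it has a solution of norm $2^{\poly(n,\beta)}$, which we use. Let $\rho=N2^\beta\ge\max_j\|v_j\|$, and define
\[
M^*(x)=I-2\rho^2\sum_{l:\,z_l=-}s^l(x)\,a_la_l^\top .
\]
On a positive example every $s^l(x_j)$ is at most $0$, so $M^*(x_j)\succeq I$. On a negative example $j$, every term $s^l(x_j)(a_l^\top v_j)^2$ is nonnegative, and the term $l=j$ is at least $1$. Therefore
\[
v_j^\top M^*(x_j)v_j\le\|v_j\|^2-2\rho^2\le-\|v_j\|^2 .
\]

\emph{Running time.} Changing $(M_0^*,\dots,M_n^*)$ by at most $1/(2\rho)$ in norm changes each $M^*(x_j)$ by at most $1/2$ in operator norm. So the whole ball of that radius satisfies \eqref{sdp}. Its center has norm at most $m2^{\poly(n,\beta)}$.

Run the ellipsoid method. A violated constraint of the second kind is linear in $M$ and gives a cut. If a constraint of the first kind fails, Gaussian elimination finds a rational $w\ne0$ with $w^\top M(x_j)w\le0$, and the functional $M\mapsto w^\top M(x_j)w$ is a cut. By Fact \ref{ell}, a solution is reached in polynomial time.

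\emph{Generalization.} A class with $p$ real parameters, whose predictions are determined by the signs of $s$ polynomials of degree at most $e$, has VC-dimension $O(p\log(2es))$ \cite{gj}. Here $p=O(n^3)$, and the polynomials are the $N$ leading principal minors of $M(x)$. The VC-dimension is thus $O(n^3\log(2n))$. For VC-dimension $\Delta$, consistency with $O(\epsilon^{-1}(\Delta\log(2/\epsilon)+\log(1/\delta)))$ examples implies risk at most $\epsilon$ with probability $1-\delta$ \cite{behw}.

\emph{Hardness.} Equation \eqref{hard} is a rectified connection, with $A=I$, $b=0$ and $h_i=\max(s_i,0)$.
\end{proof}

\section{Further Problems and Noisy Modalities}\label{secext}
We give two more consequences of Theorem \ref{main}(a), and then a version that tolerates noise. In this section a \emph{decoder} is an unknown polynomial map of $(x,y)$ of constant degree. Decoders exist, for instance, when $y$ is an unknown invertible linear mixture of the relevant quantities and arbitrary nuisance variables. All hidden objects have $\poly(n)$ coefficients, of magnitude at most $2^{\poly(n,\beta)}$.

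\begin{proposition}[Unknown convex programs]\label{shadow}
Let $S(x,u)$ be an unknown symmetric matrix that is affine in $(x,u)$. Suppose there are a vector-valued decoder $U$ and a matrix-valued decoder $T$ such that
\begin{enumerate}
\item on positive pairs, $S(x,U(x,y))\succeq0$;
\item on negative pairs, $\tr\big(T(x,y)^\top S(x,u)\,T(x,y)\big)\le-1$ for all $u$.
\end{enumerate}
Then the problem has an efficient multimodal learner.
\end{proposition}

\begin{proof}
Take $\Theta=1+2\tr\big(T(x,y')^\top S(x,U(x,y))\,T(x,y')\big)$. On a positive pair, $\Theta-1=2\|S^{1/2}T(x,y')\|^2$ with $S=S(x,U(x,y))$, and this is SOS in $y'$. On a negative pair, the trace in condition 2 is affine in $u$ and bounded above, hence constant. So $-\Theta-1$ is a nonnegative constant. Thus $\Theta$ is a referee.
\end{proof}

Here the label says whether an unknown semidefinite program is feasible. The second modality carries a solution or a factored dual certificate, and nothing about how it was found. Diagonal $S$ gives projections of polyhedra, which can be intersections of exponentially many half-spaces.

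Next, let the label be the last gate of an unknown circuit with gates $g_j=\sgn(\ell_j(x)+\sum_{i<j}w_{ji}g_i)$, for $j\le k$, where each $\ell_j$ is affine. A \emph{justification} of the label is a vector $t\in\{-1,0,1\}^k$ with $t_k=z$ such that, for every $j$,
\[
\alpha_j:=t_j\Big(\ell_j(x)+\sum_{i<j}w_{ji}t_i\Big)-t_j^2\Big(1+\sum_{i<j}|w_{ji}|(1-t_i^2)\Big)\ge0 .
\]
The value $0$ marks a hidden gate. The inequality says that each revealed gate is forced, with margin $1$, whatever values the hidden gates take.

\begin{proposition}[Partial justifications]\label{just}
If some decoder maps every data pair to a justification of its label, then the problem has an efficient multimodal learner. The set of hidden gates may be chosen adversarially for each example.
\end{proposition}

\begin{proof}
Write $t=t(x,y)$ and $t'=t(x,y')$, and let $\alpha'_j$ be $\alpha_j$ evaluated at $t'$. The axioms are $\alpha_j\ge0$, $t_j^3=t_j$ and $t_k=1$ on positive pairs, and $\alpha'_j\ge0$, $t_j'^3=t_j'$ and $t'_k=-1$ on negative pairs. An equation is a pair of inequalities. It may be multiplied by any polynomial $f$, since $4f=(f+1)^2-(f-1)^2$. Call a polynomial \emph{derivable} if it has the form of the right side of \eqref{proof}. We compute modulo the equations.

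Let $c_j=(t_j^2t_j'^2-t_jt_j')/2$. On $\{-1,0,1\}^2$ this is the indicator of $t_jt_j'=-1$. Hence $c_j\equiv c_j^2$, $c_jt_j'\equiv-c_jt_j$, and $c_jt_j^2\equiv c_jt_j'^2\equiv c_j$. So the polynomial
\[
c_j(\alpha_j+\alpha_j')\equiv-2c_j+\sum_{i<j}|w_{ji}|\,c_j\,b_{ji},\qquad
b_{ji}=\sgn(w_{ji})\,t_j(t_i-t_i')-(2-t_i^2-t_i'^2),
\]
is derivable. On the grid, $b_{ji}\le0$ if $c_i=0$, and $b_{ji}\le2$ if $c_i=1$. Thus $2c_i-c_jb_{ji}$ is a nonnegative function on $\{-1,0,1\}^4$. By interpolating its square root, it is congruent to a square of constant degree. Adding these squares with weights $|w_{ji}|$ shows that $\sum_{i<j}|w_{ji}|c_i-c_j$ is derivable in constant degree.

By induction on $j$, each $-c_j$ is derivable. The induction takes only nonnegative linear combinations, so the degree stays constant and the size is $2^{\poly(n,\beta)}$. Finally $c_k\equiv1$, which gives a proof \eqref{proof}.
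\end{proof}

The ellipsoid method needs $y$ exactly. When the referee and the data have polynomial magnitude, an unbiased estimate is enough.

\begin{proposition}[Noise]\label{noise}
Suppose $D$ has a referee of degree at most $2d$ and size at most $\Lambda$. Suppose the learner sees, in place of $y$, a random vector $\hat P$ with $\E\hat P=P_y$ and $\E\|\hat P\|^2\le\kappa^2$, conditionally on the past and on $(x,y,z)$. In Algorithm \ref{alg}, start from $\Theta=0$, form $\hat g$ by using $\hat P$ for $P_y$, and replace line 7 by $\Theta\leftarrow\Theta+\eta\hat g$, where $\eta=1/(2R^4\kappa^2)$. Then the expected number of mistakes is at most $4\Lambda^2R^4\kappa^2$.
\end{proposition}

\begin{proof}
Condition on the past and on $(x,y,z)$. This fixes $\bar P$, $\bar Q$ and whether there is a mistake. On a mistake, $\E\hat g=g$ by linearity, and $\E\|\hat g\|^2\le R^4\kappa^2$ by \eqref{norm}. Lemma \ref{cut} gives
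\[
\E\|\Theta+\eta\hat g-\Theta^*\|^2\le\|\Theta-\Theta^*\|^2-\eta+\eta^2R^4\kappa^2=\|\Theta-\Theta^*\|^2-\eta/2 .
\]
The squared distance is nonnegative and starts at no more than $\Lambda^2$. Summing over the rounds proves the bound.
\end{proof}

Such an estimate is available from $y+\xi$, whenever the noise $\xi$ is independent, has known moments up to order $2d$, and has finite moments up to order $4d$. Indeed, $\E_\xi(y+\xi)^\mu$ equals $y^\mu$ plus a known combination of lower monomials, and this triangular system can be inverted. The mistake bound remains polynomial when the noise is polynomially larger than the signal.

\section{Conclusion}
The computational benefit of multimodal learning does not depend on hiding the target in the connection. It suffices that the second modality supports a low-degree sum-of-squares proof that the label is well defined. For intersections of half-spaces under a rectified connection, the benefit is obtained by convex ERM.

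Our condition is sufficient, and we do not claim that it is necessary. As in \cite{lu}, the NP-hardness concerns restricted hypotheses, and hardness for all hypotheses needs an average-case assumption and a growing number of half-spaces. We leave two questions.
\begin{enumerate}
\item Does Theorem \ref{main}(a) remain true if the proof may also use products $p_i(x,y)\,q_j(x,y')$ of axioms from opposite classes?
\item Does Theorem \ref{main}(d) hold for $k=2$? This would settle the open problem of whether two half-spaces can be learned improperly in polynomial time.
\end{enumerate}

\end{document}
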